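# Simulating and Seeding Cascades in Unknown Undirected Networks with $\tilde O(p^{1/3}n)$ Node Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network survey pays for every person it interviews. We ask how many of $n$ people must list their contacts before an independent cascade can be simulated and seeded. The network is undirected and every tie transmits with probability at most $p$, where $n^{-3}\le p\le 1/2$. We first show that $O(p^{1/3}n\log^3(n/\delta))$ adaptive interviews, in expectation, suffice to sample the entire cascade from any seed set, adoption times included, within total variation distance $\delta$. For any budget $k$, we then find seeds with expected spread at least $(1-1/e)\mathsf{OPT}-\epsilon n$ using $O(\epsilon^{-7}p^{1/3}n\log^5 n)$ interviews in expectation. Here $\mathsf{OPT}$ is the optimum at the true transmission probabilities, and the network may lie exactly at its epidemic threshold. For fixed $\epsilon$ and $\delta$, both bounds are $o(n)$ once $p$ is below a suitable inverse power of $\log n$. The proofs rest on a structure theorem for percolation on arbitrary undirected graphs, which says that the average person's exposure arrives in a few short bursts. For $p$ at least a constant multiple of $\log n/n$, seeding requires $\Omega(p^{1/2}n)$ interviews. The optimal exponent remains open.

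## 1. Introduction

An organization that wants a product or a health practice to spread must decide whom to approach first. Influence maximization formalizes this choice for a known network (Kempe et al. 2003). In the field the network is rarely known, and learning it can be a major expense. Eckles, Esfandiari, Mossel, and Rahimian (2022) made that expense part of the problem. They obtain expected spread $(1-1/e)\mathsf{OPT}-\epsilon n$ on every undirected network with $\tilde O_\epsilon(pn^2+\sqrt{kp}\,n^{1.5}+kn)$ edge queries, and they prove that the $pn^2$ term is needed.

Their bound counts reported ties. Much of the cost of a survey, however, lies in finding and interviewing respondents, and their algorithm can contact a constant fraction of the population. The reason is that it simulates cascades, and a direct simulation visits every adopter to learn who might adopt next.

It is tempting to interview a random sample and estimate everyone else's exposure to adopters. But cascades amplify errors. Near an epidemic threshold, a slight change in transmission can turn a logarithmic spread into a linear one and change which seeds are good (Eckles et al. 2022, Section 3.5). Accurate estimates of individual exposures therefore do not, by themselves, give a guarantee against the true optimum.

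In this work we show that the estimation errors can be corrected while interviewing few people. Our algorithm uses sampled exposures only as bounds, and it interviews a person when those bounds cannot settle whether she adopts. This would be expensive if exposure typically trickled in over many steps. We prove that this cannot happen in an undirected network with small transmission probabilities.

Section 2 sets up the model and gives a lower bound. Section 3 presents the simulation algorithm and the structure theorem behind it. Section 4 derives the seeding guarantees, and Section 5 discusses what remains open. Proofs are in Appendix A.

### 1.1. Main contributions

A *node query*, or interview, reveals the neighbors of one node and the transmission probabilities of its ties. The list of nodes is known, and all transmission probabilities are at most a known $p\in[n^{-3},1/2]$. Our first result is Theorem 3.

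**Simulation with a bounded number of node queries.** *On every undirected network and for every seed set, a polynomial-time algorithm samples the adopters and their adoption times within total variation distance $\delta$. It makes $O(p^{1/3}n\log^3(n/\delta))$ node queries in expectation.*

The guarantee concerns the joint law of all $n$ outcomes, including those of people who are never interviewed. Any method that uses a few simulated cascades can therefore be run on an unknown network. We design such a method for seeding (Theorem 4).

**Approximation guarantees with a bounded number of node queries.** *On every undirected network and for every $k$, a polynomial-time algorithm finds $k$ seeds with expected spread at least $(1-1/e)\mathsf{OPT}-\epsilon n$. It makes $O(\epsilon^{-7}p^{1/3}n\log^5n)$ node queries in expectation.*

This is the guarantee of Eckles et al., against the same benchmark. For example, if $p=n^{-c}$ with $0<c\le1$ and $\epsilon$ is fixed, only $\tilde O(n^{1-c/3})$ people are interviewed. We are not aware of an earlier $o(n)$ bound for general graphs against the optimum at the true probabilities. Because the simulation includes adoption times, it also handles deadlines, a direction those authors single out. In that case our query bound is linear in $k$ (Corollary 1).

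The main technical step is a property of the cascade itself (Theorem 2). A node's *exposure* in a step is essentially the sum of the transmission probabilities from its newly adopting neighbors.

**Exposure arrives in bursts.** *Consider any undirected network and seed set, and let $50\log_2n\le r\le(2p)^{-1/3}$. Averaged over nodes and in expectation, all but $O(\log^3n/r)$ of a node's exposure falls in four time intervals of length $O(r)$. The intervals depend on the node and on the outcome.*

### 1.2. Related work

Mihara et al. (2015) give heuristics for seeding with node queries. Wilder et al. (2018) prove a guarantee for stochastic block models. They also show that multiplicative guarantees are hard on general graphs, using an example that hides a small clique. Alimohammadi et al. (2022) predict outbreaks from constantly many local samples on large-set expanders with a local weak limit, at continuity points of the limiting survival probability. Our bounds are larger than these, but they need no generative model, expansion, or continuity.

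For known networks, reverse influence sampling (Borgs et al. 2014) now runs in nearly linear time for every seed budget (Seddighin 2026, Zhang 2026). Spaeh et al. (2026) use low-adaptivity optimization to reduce the number of simulations. These results do not give an $o(n)$ bound on the number of people contacted.

Several of our tools are borrowed. Exponential adoption thresholds are due to Sellke (1983). Computing an expensive quantity only when cheap bounds are inconclusive is the squeeze principle (Devroye 1986). Lemma 1 is a local version of the trifurcation count of Burton and Keane (1989), combined with ball growing (Awerbuch 1985). Related bounds on contacts between large clusters appear in Aizenman et al. (1987) and Hutchcroft (2020).

In Section 4 we use random marks to measure reach (cf. Cohen 1997), and a few random seeds to cover large components (Eckles et al. 2022, Lemma 4). The optimization is a parallel greedy method in the style of Chekuri and Quanrud (2019) and Ene and Nguyen (2019). The new ingredients are the packing bound of Lemma 3, its consequence for exposure, and the use of that consequence to simulate with few queries.

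## 2. Problem setup and preliminary results

Let $V$ be a known set of $n\ge2$ nodes. Each pair has a transmission probability $p_{yz}=p_{zy}\le p$, which is zero for non-neighbors. We assume throughout that $n^{-3}\le p\le1/2$. The homogeneous model has $p_{yz}=p$ on every edge. Define
$$w_{yz}=-\log(1-p_{yz}),\qquad w(U,z)=\sum_{y\in U}w_{yz},\qquad \omega=-\log(1-p)\in[p,2p],$$
with $w_{zz}=0$. The letter $C$ denotes absolute constants that may change between uses.

A cascade from $S$ starts with $I_0=S$. Here $I_t$ is the set of nodes that adopt at time $t$, and $A_t=I_0\cup\dots\cup I_t$. The *exposure* of $z$ at time $t$ and its cumulative exposure are
$$\Delta_t(z)=w(I_t,z),\qquad f_t(z)=w(A_t,z).$$
Given the past, each $z\notin A_t$ joins $I_{t+1}$ independently with probability $1-e^{-\Delta_t(z)}$. The influence of $S$ is $\Gamma(S)=\mathbb E|A_n|$, and $\mathsf{OPT}=\max_{|S|=k}\Gamma(S)$.

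**Definition 1 (Node query).** A node query at $z$ reveals $p_{yz}$ for all $y$. Queries may be chosen adaptively.

**Definition 2 (Live graph).** The live graph $L$ is the random multigraph with an independent $\mathrm{Poisson}(w_{yz})$ number of edges between each pair $y,z$.

A pair is adjacent in $L$ with probability $p_{yz}$. Hence $(I_t)$ has the law of the breadth-first layers of $L$ around $S$.

### 2.1. A lower bound on the number of node queries

To calibrate our upper bounds, we adapt the rewired cliques of Eckles et al. (2022). A link between two cliques needs about $1/p$ ties in order to transmit. These ties can be concentrated on about $p^{-1/2}$ people, who are then hard to find. The proof is in Appendix A.1.

**Theorem 1.** *Let $n$ be large and $C\log n/n\le p\le1/2$. In the homogeneous model with $k=1$, any algorithm that guarantees expected spread $(1-1/e)\mathsf{OPT}-n/200$ makes $\Omega(\sqrt p\,n)$ node queries in expectation on some graph.*

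## 3. Simulating cascades with bounded node queries

### 3.1. Splitting the exposure

We begin by interviewing a random sample $R$. This gives the estimate $\hat w(U,z)=w(U\cap R,z)/\alpha$ for every set $U$ and node $z$, where $\alpha$ is the sampling rate. Set
$$\alpha=\omega^{1/3},\qquad \ell=\log(6n^3/\delta),\qquad u=2\omega^{1/3}\sqrt\ell .$$
With high probability, the quantities
$$\Delta_t^-(z)=\Big(\sqrt{\hat w(I_t,z)}-u\Big)_+^2,\qquad f_t^+(z)=\Big(\sqrt{\hat w(A_t,z)}+u\Big)^2$$
are a lower bound on $\Delta_t(z)$ and an upper bound on $f_t(z)$.

We split the cumulative exposure into a known part $d_t(z)=\sum_{i\le t}\Delta_i^-(z)$ and a remainder $f_t(z)-d_t(z)$. Each part has its own exponential threshold, and $z$ adopts when either threshold is crossed. Only the remainder can require an interview.

**Algorithm 1: SIMULATE$(S,\delta)$**

1. If $\omega^{1/3}\ell^3\ge1/100$, query every node and simulate directly.
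2. Put each node in $R$ independently with probability $\alpha$, and query the nodes of $R$.
3. Draw independent $\mathrm{Exp}(1)$ thresholds $\theta_z,\theta_z'$ for all $z$. Set $I_0=S$.
4. For $t=0,\dots,n-1$ and each $z\notin A_t$:
   - (a) If $d_t(z)\ge\theta_z$, put $z$ in $I_{t+1}$.
   - (b) Otherwise, if $f_t^+(z)-d_t(z)\ge\theta_z'$, query $z$ unless it was queried before. Then put $z$ in $I_{t+1}$ if $f_t(z)-d_t(z)\ge\theta_z'$.
5. Return $(I_0,\dots,I_n)$.

An exposure of size $\Delta$ adds at most $\min\{\Delta,4u\sqrt\Delta\}$ to the remainder. Large increments are therefore cheap relative to their size, while tiny increments are paid for in full. It remains to show that little exposure arrives in tiny increments.

### 3.2. Bounding the spread of exposure over time

Suppose that the neighbors of $z$ adopt at many widely separated times. Then they are far apart in $L$, and three live edges from $z$ to them would make $z$ a junction of three long branches. We bound the number of such junctions.

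Write $B_H(x,r)$ for the ball of radius $r$ around $x$ in a multigraph $H$ on $V$. We omit the subscript when $H=L$.

**Definition 3 (Long nodes, arms, and packings).** A node is *$r$-long* in $H$ if some node is at distance exactly $r$ from it. An edge $e$ from $z$ to $y$ is an *$r$-arm of $z$* if, in $H-e$, the node $y$ is $r$-long and is at distance more than $r$ from $z$. Let $D_r(z)$ be the number of $r$-arms of $z$. Let $N_s(H)$ be the largest size of a set of $s$-long nodes with pairwise distances more than $2s$.

The first lemma is deterministic. Within a ball of radius $r/2$ every arm is a bridge, so junctions can be counted as in a tree. The proof is in Appendix A.2.

**Lemma 1 (Counting junctions).** *For every multigraph $H$ on $V$ and integers $s\ge1$ and $r\ge50s\log_2n$,*
$$\sum_z(D_r(z)-2)_+\le2N_s(H).$$

For the live graph, define
$$\tau_r=\frac1n\sum_z\mathbb E(D_r(z)-2)_+,\qquad \varphi(s)=\frac1n\,\mathbb EN_s(L).$$
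Let $\Lambda_r$ be the set of $r$-long nodes of $L$. The *scattered weight* at $z$ is
$$\mu_r(z)=\min_{a,b\in V}\;w\Big(\Lambda_r\setminus\big(B(z,r)\cup B(a,r)\cup B(b,r)\big),\,z\Big).$$
The next lemma, proved in Appendix A.3, shows that scattered weight produces junctions.

**Lemma 2 (Bounding the scattered weight).** *For every integer $r\ge1$,*
$$\frac1n\sum_z\mathbb E\mu_r(z)\le3\tau_r+(12\tau_r)^{1/3}.$$

An arbitrary graph can have $N_s$ of order $n/s$, as a path does. A live graph with small transmission probabilities has far fewer long pieces.

**Lemma 3 (Packing long nodes).** *For every integer $1\le s\le\omega^{-1/3}$, we have $\varphi(s)\le C\log^6n/s^3$.*

The proof, in Appendix A.4, is a recursion over scales. The balls around the nodes of a packing are disjoint. If they are small, they contain many nodes with two long branches. If they are large, they contain many nodes attached to one long branch. In either case a large packing forces many nodes with three branches. By Lemma 1, this forces a large packing at a smaller scale, and the resulting inequality closes at $s^{-3}$.

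Adoption times within a ball of radius $r$ differ by at most $2r$. The three lemmas therefore give the following theorem (Appendix A.5).

**Theorem 2 (Exposure arrives in bursts).** *Fix a seed set and an integer $r$ with $50\log_2n\le r\le\omega^{-1/3}$. Let $m_r(z)$ be the minimum of $\sum_{t\notin T}\Delta_t(z)$ over all unions $T$ of four intervals, each with at most $2r+1$ time steps. Then*
$$\frac1n\sum_z\mathbb E\,m_r(z)\le\frac{C\log^3n}{r}.$$

### 3.3. Bounding the total number of node queries

Ignore logarithms for a moment. By Theorem 2, the exposure that is spread over about $r$ steps has total size about $1/r$. By the Cauchy–Schwarz inequality, it adds about $u\sqrt{r\cdot(1/r)}=u$ to the remainder. This holds at each dyadic scale up to $r=p^{-1/3}$, and only about $p^{1/3}$ of exposure is left beyond that scale. The details are in Appendix A.6.

**Theorem 3.** *For every undirected network, seed set $S$, and $0<\delta<1$, the output of SIMULATE$(S,\delta)$ is within total variation distance $\delta$ of the cascade $(I_0,\dots,I_n)$. The algorithm runs in polynomial time and makes $O(p^{1/3}n\log^3(n/\delta))$ node queries in expectation.*

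## 4. Approximation guarantees with bounded node queries

A cascade from a uniformly random node is an *influence sample* in the sense of Eckles et al. (2022). Theorem 3 produces such samples, with adoption times, from interviews. Let $\Gamma_t(S)=\mathbb E|A_t|$ be the influence of $S$ by deadline $t$. The following consequence is proved in Appendix A.7.

**Corollary 1 (Deadlines).** *For $0<\epsilon<1$, an expected $O(k\epsilon^{-2}p^{1/3}n\log^4n)$ node queries suffice to construct coverage functions $\hat\Gamma_t$ with the following property. With probability at least $1-1/n$, we have $|\hat\Gamma_t(S)-\Gamma_t(S)|\le\epsilon n/2$ for all $t\le n$ and all $|S|\le k$. On this event, for every deadline, greedy selection achieves $1-1/e$ times the optimum minus $\epsilon n$, and exhaustive search achieves the optimum minus $\epsilon n$.*

Without a deadline we can remove the factor $k$. The idea is to make one simulation informative about every candidate seed. Let $\rho=\epsilon^2k/n$, and give each component $K$ of $L$ the weight
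$$W(K)=\frac{1-(1-\rho)^{|K|}}{\rho}\le\min\{|K|,1/\rho\}.$$
For a fractional seed vector $x\in\mathbb R_+^V$, write $x(K)=\sum_{v\in K}x_v$ and define
$$F(x)=\mathbb E\sum_KW(K)\big(1-e^{-x(K)}\big),\qquad g_v(x)=\frac{\partial F}{\partial x_v}(x).$$

A *trial at $x$* has two stages. First, seed each node $v$ independently with probability $1-e^{-x_v}$, and simulate the final adopter set $A$. Second, delete $A$ from the network, seed each remaining node independently with probability $\rho$, and simulate again. Node $v$ adopts in the second stage with probability $\rho g_v(x)$.

**Algorithm 2: SEED$(\epsilon,k)$**

1. Set $x_v=\epsilon k/n$ for all $v$, and set $\lambda=1/\rho$.
2. While $\lambda\ge\epsilon n/k$, run the following *phase*. Set $U=V$, repeat (a)–(c) until $U$ is empty, and then divide $\lambda$ by $1+\epsilon$.
   - (a) Run $\lceil C\epsilon^{-4}\log(n/\epsilon)\rceil$ trials at $(1+\epsilon)x$. Let $\hat g_v$ be $1/\rho$ times the fraction of trials in which $v$ adopts in the second stage.
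   - (b) Remove from $U$ every $v$ with $\hat g_v<\lambda$.
   - (c) Multiply $x_v$ by $1+\epsilon$ for all $v\in U$. If this would make $\|x\|_1\ge k$, shorten the step so that $\|x\|_1=k$ and go to step 3.
3. Draw $k$ nodes independently from the distribution $x/\|x\|_1$. Pad them to a set of size $k$ and return it.

For fixed $\epsilon$, the number of simulations is $O(\log^2n)$ for every budget. We analyze the algorithm in Appendix A.8.

**Theorem 4.** *For every undirected network, $1\le k\le n$, and $0<\epsilon<1$, an algorithm running in time polynomial in $n$ and $1/\epsilon$ returns $k$ seeds $S$ with*
$$\mathbb E\,\Gamma(S)\ge(1-1/e)\mathsf{OPT}-\epsilon n.$$
*It makes $O(\epsilon^{-7}p^{1/3}n\log^5n)$ node queries in expectation.*

## 5. Discussion and future directions

When individual ties are weak enough, a vanishing fraction of interviews suffices to simulate and seed a cascade on any undirected network, even at its epidemic threshold. The results are asymptotic. For fixed accuracy, the simulation bound is $o(n)$ when $p=o(\log^{-9}n)$, and the seeding bound is $o(n)$ when $p=o(\log^{-15}n)$. They count respondents, and they do not improve the edge-query bound of Eckles et al. (2022).

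Three questions remain open. First, the optimal exponent of $p$ lies between $1/3$ and $1/2$. Our analysis stops at the time scale $p^{-1/3}$, which is the diameter of a large critical component in a clique of $1/p$ nodes (Nachmias and Peres 2008). Second, we do not know whether the additive loss can be removed while keeping the true optimum as the benchmark. Third, our proof uses reciprocity in an essential way, since a node exposed at very different times must be a potential shortcut between its neighbors. We make no claim for directed networks.

## Appendix A. Proofs and other mathematical details

We use the multivariate Mecke formula (Last and Penrose 2017, Chapter 4) in the following form. Fix a node $z$, an integer $j\ge1$, and a nonnegative function $g$. Then
$$\mathbb E\sum_{(e_1,\dots,e_j)}g(L-e_1-\dots-e_j;\,y_1,\dots,y_j)=\sum_{y_1,\dots,y_j}\prod_{i=1}^jw_{y_iz}\;\mathbb E\,g(L;\,y_1,\dots,y_j).\tag{1}$$
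The left sum is over ordered tuples of distinct edges of $L$ at $z$, and $y_i$ is the other endpoint of $e_i$.

### A.1. Proof of Theorem 1: Lower-bounding the number of node queries

The *base graph* consists of 100 cliques of size $s=\lfloor n/100\rfloor$, with any remaining nodes isolated. Let $a=\lceil\sqrt{5/p}\rceil\le s/4$. Choose ten cliques uniformly at random. In the $i$th, choose disjoint uniformly random sets $X_i,Y_i$ of size $a$, whose members we call *ports*. Delete the edges between $X_i$ and $Y_i$, and add all edges between $Y_i$ and $X_{i+1}$, cyclically. We call these ten cliques the *ring*.

In a modified clique, a set of $j\le s/2$ nodes has at least $js/4$ edges to the rest of that clique. The clique's live graph is therefore disconnected with probability at most $\sum_{j\ge1}s^je^{-pjs/4}\le0.01$. Each of the ten links has no live edge with probability at most $e^{-5}$. Hence $\mathsf{OPT}\ge8s$.

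Suppose an algorithm makes at most $Q\le s/(20a)$ queries in expectation. Its runs on the base graph and on the rewired graph agree until it queries a port. So it seeds the ring only if one of the following occurs:

- The run on the rewired graph makes more than $10Q$ queries. This has probability at most $0.1$.
- One of the first $10Q$ queries of the base run is a port. This has probability at most $10Q\cdot2a/(10s)\le0.1$.
- The output of the base run lies in the ring. This has probability at most $0.1$.

The expected spread is thus at most $s+0.3\cdot10s=4s$. This is less than $(1-1/e)8s-n/200$. Therefore $Q>s/(20a)=\Omega(\sqrt p\,n)$. ∎

### A.2. Proof of Lemma 1: Counting junctions

Let $\mathcal N$ be a maximal set of $s$-long nodes with pairwise distances more than $2s$. Then $|\mathcal N|\le N_s(H)$, and every $s$-long node is within distance $2s$ of $\mathcal N$. Put $a=5s$.

*Every arm leads to a point of $\mathcal N$.* Let $e=zy$ be an $r$-arm of $z$. Choose $v$ at distance $2s$ from $y$ in $H-e$. In that graph $v$ is at distance more than $r-2s>2s$ from $z$. It follows that $B_H(v,2s)$ omits $z$, and that $v$ is at distance $2s$ from $y$ in $H$. So $v$ is $s$-long, and $B_H(v,2s)$ contains a point $x_{z,e}\in\mathcal N$. This point is joined to $y$ by a path that avoids $z$ and lies in $B_H(z,a)$.

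*Choosing a ball.* Give each node $z$ the mass $(D_r(z)-2)_+$. Parallel edges are never arms, so the total mass is at most $n^2$. Pick a node $x$ of positive mass, and let $M(h)$ be the mass in $B_H(x,h)$. Since $M(0)\ge1$, some $h\in\{0,2a,4a,\dots\}$ with $h\le4a\log_2n$ satisfies
$$M(h+2a)\le2M(h).$$

Let $H'$ be the subgraph induced on $B_H(x,h+a)$. We have $h+a\le r/2$. The fundamental cycles of a breadth-first tree of $H'$ rooted at $x$ therefore have length at most $r+1$. An edge that lies on a cycle of $H'$ lies on a fundamental cycle, while an $r$-arm lies on no cycle this short. Hence every arm contained in $H'$ is a bridge of $H'$.

*Counting within the ball.* Let $X$ consist of the points $x_{z,e}$, where $z$ ranges over the nodes of positive mass in $B_H(x,h)$ and $e$ ranges over the arms of $z$. Let $T$ be a minimal subtree of $H'$ containing $X$.

For such a node $z$, each arm $e$ separates $x_{z,e}$ in $H'$ from the points belonging to the other arms of $z$. So $T$ contains every arm of $z$. All leaves of $T$ are in $X$, and therefore
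$$M(h)\le\sum_{v\in T}(\deg_Tv-2)_+\le|X|.$$

Now erase all mass in $B_H(x,h+2a)$, which amounts to at most $2|X|$, and repeat with the remaining mass. The current set $X$ lies in $B_H(x,h+a)$. Points used later are within distance $a$ of nodes outside $B_H(x,h+2a)$, so they lie outside $B_H(x,h+a)$. The successive sets $X$ are thus disjoint subsets of $\mathcal N$, and the total mass is at most $2|\mathcal N|$. ∎

### A.3. Proof of Lemma 2: Bounding the scattered weight

Fix $z$, and write $D=D_r(z)$ and $\mu=\mu_r(z)$. Call $y$ a *candidate* in $H$ if it is $r$-long and at distance more than $r$ from $z$.

*Adding an edge from $z$ to a candidate $y$ creates one arm and changes the status of no other edge at $z$.* The new edge is an arm by definition. Consider an old edge $e=zy'$. If $y'$ is within distance $r$ of $z$ in $H-e$, then $e$ is an arm neither before nor after the addition. Otherwise, a path of length at most $r$ from $y'$ that avoids $e$ and uses the new edge must reach $y$ within $r-1$ steps. That would put $y$ within distance $r$ of $z$ in $H$, which is false. So distances up to $r$ from $y'$ are unchanged, and so is the status of $e$.

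Moreover, a candidate at distance more than $r$ from $y$ remains a candidate, because its ball of radius $r$ contains neither endpoint of the new edge.

The candidates in $L$ have total weight at least $\mu$. Formula (1) with $j=1$ gives
$$\mathbb E[\mu\mathbf 1\{D\ge2\}]\le\mathbb E[D\mathbf 1\{D\ge3\}]\le3\,\mathbb E(D-2)_+.$$

Next consider ordered triples of candidates with pairwise distances more than $r$. By the definition of $\mu$, the products $w_{y_1z}w_{y_2z}w_{y_3z}$ over these triples sum to at least $\mu^3$. Joining $z$ to such a triple adds three edges that are arms, and it raises $D$ by exactly three. Formula (1) with $j=3$ gives
$$\mathbb E[\mu^3\mathbf 1\{D\le1\}]\le\mathbb E[D(D-1)(D-2)\mathbf 1\{D\le4\}]\le12\,\mathbb E(D-2)_+.$$
Average both bounds over $z$, apply Jensen's inequality to the second, and add. ∎

### A.4. Proof of Lemma 3: Packing long nodes

Let $\Psi$ be the maximum of $s^3\varphi(s)$ over integers $1\le s\le\omega^{-1/3}$. Applying Lemma 1 at the scale $\lfloor r/(50\log_2n)\rfloor$ gives
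$$\tau_r\le\min\Big\{2,\ \frac{C\Psi\log^3n}{r^3}\Big\}\qquad\text{for }50\log_2n\le r\le\omega^{-1/3}.\tag{2}$$
For the same $r$, Lemma 2 then gives
$$\frac1n\sum_z\mathbb E\mu_r(z)\le C\tau_r^{1/3}\le\frac{C\Psi^{1/3}\log n}{r}.\tag{3}$$

If $s\le1600\log_2^2n$, then $s^3\varphi(s)\le C\log^6n$ because $\varphi\le1$. So fix a larger $s\le\omega^{-1/3}$, and take a set that attains $N_s(L)$. The balls $B(x,s)$ around its points are disjoint. For each point $x$, fix a shortest path $x=v_0,v_1,\dots,v_s$ to a node at distance $s$. Call $x$ *small* if $|B(x,s/2)|\le s^2$, and *large* otherwise.

**Small points.** Let $r=\lfloor s/8\rfloor$. For a node $z$, define
$$Y_z=\{y\ne z:\ y\text{ is }r\text{-long in }L-z,\ \ |B_{L-z}(y,r)|\le s^2\},\qquad \nu_z=\min\{1,w(Y_z,z)\}.$$
Both are independent of the edges at $z$.

Suppose that $x$ is small and $z=v_i$ with $r+1\le i\le2r+1$. The two parts of the fixed path show that $v_{i-1}$ and $v_{i+1}$ are $r$-long in $L-z$. Their balls of radius $r$ lie in $B(x,3r+2)\subseteq B(x,s/2)$. So $z$ has at least two live edges into $Y_z$.

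Each small point supplies at least $s/8$ such nodes, and different points supply different nodes. Given $L-z$, the probability of two or more edges into $Y_z$ is at most $\nu_z^2$. Hence
$$\mathbb E\,\#\{\text{small points}\}\le\frac8s\sum_z\mathbb E\nu_z^2.\tag{4}$$

We claim that
$$\mathbb P\big(D_r(z)\ge3\mid L-z\big)\ge\frac{\nu_z^3}{12e}\qquad\text{whenever }\nu_z\ge18\omega s^2.\tag{5}$$
To see this, mark each live edge from $z$ to $Y_z$ independently with probability $\nu_z/w(Y_z,z)$. Marked and unmarked edges are independent Poisson processes. With probability $e^{-\nu_z}\nu_z^3/6\ge\nu_z^3/(6e)$, exactly three edges are marked. Given this, their endpoints $y_1,y_2,y_3$ are independent, and each takes any particular value with probability at most $\omega/\nu_z$.

The marked edge $zy_i$ is an arm if no other edge at $z$ ends in $B_{L-z}(y_i,r)$. That ball has at most $s^2$ nodes. The probability that some marked edge fails to be an arm is therefore at most
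$$6\omega s^2/\nu_z+3\omega s^2\le9\omega s^2/\nu_z\le1/2.$$
This proves (5).

By (5) and Jensen's inequality,
$$\frac1n\sum_z\mathbb E\nu_z^2\le(18\omega s^2)^2+(12e\,\tau_r)^{2/3}.$$
Combining this with (2), (4), and $\omega\le s^{-3}$ gives
$$\frac1n\,\mathbb E\,\#\{\text{small points}\}\le\frac{C\,(1+\Psi^{2/3}\log^2n)}{s^3}.\tag{6}$$

**Large points.** Now let $r=\lfloor s/(16\log_2n)\rfloor$, and define
$$g(H;y)=\frac{\mathbf 1\{y\text{ is }r\text{-long in }H\}}{\max\{s^2,\ |B_H(y,2r)|\}}.$$
Let $x$ be large. The size of a ball can double at most $\log_2n$ times. So some integer $h\in[s/2,s]$ satisfies $|B(x,h+2r)|\le2|B(x,h)|$.

Since $|B(x,h)|>s^2$, at least half of the nodes $z\in B(x,h)$ lie off the fixed path. For such a node, let $e=zy$ be the first edge of a shortest path from $z$ to $x$. In $L-e$, the node $y$ is still connected to $x$, and the fixed path is intact. So $y$ is at finite distance at least $s/2$ from $v_0$ or from $v_s$, and it is $r$-long in $L-e$.

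We also have $B_{L-e}(y,2r)\subseteq B(x,h+2r)$. Therefore
$$g(L-e;y)\ge\frac1{2|B(x,h)|}.$$
Summing over these nodes $z$ gives at least $1/4$ for each large point. By disjointness and (1),
$$\mathbb E\,\#\{\text{large points}\}\le4\sum_z\mathbb E\sum_yw_{yz}\,g(L;y).$$

If $B$ is any ball of radius $r$ in $L$, then $B\subseteq B(y,2r)$ for every $y\in B$. Hence $\sum_{y\in B}w_{yz}g(L;y)\le\omega$. Apply this to the three balls in the definition of $\mu_r(z)$, and use $g\le s^{-2}$ for the other $r$-long nodes. We obtain
$$\sum_yw_{yz}\,g(L;y)\le3\omega+\frac{\mu_r(z)}{s^2}.$$
By (3) and $\omega\le s^{-3}$,
$$\frac1n\,\mathbb E\,\#\{\text{large points}\}\le\frac{C\,(1+\Psi^{1/3}\log^2n)}{s^3}.\tag{7}$$

**Closing the recursion.** Add (6) and (7), and maximize over $s$. This yields
$$\Psi\le C\big(\log^6n+\Psi^{2/3}\log^2n+\Psi^{1/3}\log^2n\big).$$
Since $\Psi$ is finite, it follows that $\Psi\le C\log^6n$. ∎

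### A.5. Proof of Theorem 2: Exposure arrives in bursts

Realize $I_t$ as the set of nodes at distance $t$ from $S$ in $L$. Every node of $I_t$ with $t\ge r$ is $r$-long. The adoption times of the adopters in any ball of radius $r$ lie in an interval of at most $2r+1$ steps.

Let $T$ be the union of $[0,r-1]$ and the intervals of the three balls that define $\mu_r(z)$. A node that adopts at a time outside $T$ is $r$-long and lies in none of these balls. Thus $m_r(z)\le\mu_r(z)$. The theorem follows from (3) and $\Psi\le C\log^6n$. ∎

### A.6. Proof of Theorem 3: Simulation with bounded node queries

The claim is immediate if step 1 applies. Otherwise $u\le1/2$ and $\omega^{-1/3}\ge\lceil50\log_2n\rceil$.

**An ideal process.** Use the same $R$ and thresholds as the algorithm, but replace $\Delta_t^-$ by $\min\{\Delta_t^-,\Delta_t\}$ in the definition of $d_t$. Put $c_t=f_t-d_t$ and $c_{-1}=0$. In the ideal process, a node $z\notin A_t$ adopts exactly when $d_t(z)\ge\theta_z$ or $c_t(z)\ge\theta_z'$.

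Both $d_t(z)$ and $c_t(z)$ are nondecreasing in $t$, and their increments sum to $\Delta_t(z)$. Condition on $R$ and $I_0,\dots,I_t$. By memorylessness, the nodes outside $A_t$ adopt independently with probabilities $1-e^{-\Delta_t(z)}$. So the ideal sequence $(I_t)$ has the cascade law for every value of $R$. In particular, it is independent of $R$.

**Agreement with the algorithm.** For fixed $U$ and $z$, put $\Delta=w(U,z)$ and $\kappa=\omega\ell/\alpha=u^2/4$. The estimate $\hat w(U,z)$ is a sum of independent terms in $[0,\omega/\alpha]$ with total mean $\Delta$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ we have $|\hat w(U,z)-\Delta|\le\sqrt{2\kappa\Delta}+\kappa$. This implies
$$\Big|\sqrt{\hat w(U,z)}-\sqrt{w(U,z)}\Big|\le u.\tag{8}$$

Let $\mathcal E$ be the event that all thresholds are at most $\ell$, and that (8) holds for every $z$ and for the ideal sets $U=I_t$ and $U=A_t$ with $t<n$. By independence and a union bound,
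$$\mathbb P(\mathcal E^c)\le(4n^2+2n)e^{-\ell}\le\delta/n.$$
On $\mathcal E$ we have, at every node,
$$\Delta_t^-\le\Delta_t,\qquad \Delta_t-\Delta_t^-\le\min\{\Delta_t,4u\sqrt{\Delta_t}\},\qquad f_t\le f_t^+\le(\sqrt{f_t}+2u)^2.\tag{9}$$
Induction on $t$ shows that the algorithm and the ideal process coincide on $\mathcal E$. This proves the total variation bound.

**The probability of an interview.** Fix $z$ and omit it from the notation. Suppose that $\mathcal E$ holds and that $z$ is queried in step 4(b) at time $t$. Then $z\notin A_t$ and $d_t<\theta$. Its exposure before time $t$ is at most $\theta+\theta'\le2\ell$. Also $\sqrt{\Delta_t}\le\sqrt{\Delta_t^-}+2u\le2\sqrt\ell$. Hence $f_t\le6\ell$, and (9) gives
$$\theta'\le c_t+b,\qquad\text{where }b=12u\sqrt\ell.$$

In the ideal process, let $\sigma$ be the last $t<n$ with $z\notin A_t$ and $f_t\le6\ell$. If there is no such time, then $z$ is not queried in step 4(b) on $\mathcal E$. Otherwise such a query requires $\theta'\le c_\sigma+b$. We split this event in two.

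First, suppose that $c_\sigma<\theta'\le c_\sigma+b$. The second threshold has not been crossed by time $\sigma$. So $\sigma$ and $c_\sigma$ take the same values as in the process with $\theta'=\infty$. Those values are independent of $\theta'$, whose density is at most one. This case has probability at most $b$.

Second, suppose that $\theta'\le c_\sigma$. Given $R$ and a past with $z\notin A_t$, the second threshold is crossed at time $t$ with probability at most $c_t-c_{t-1}$. So this case has probability at most
$$\mathbb E\sum_{t:\,f_t\le6\ell}(c_t-c_{t-1}).$$
The sum never exceeds $6\ell$. On $\mathcal E$, by (9), it is at most
$$Q(z)=\sum_{t:\,f_t(z)\le6\ell}\min\big\{\Delta_t(z),\,4u\sqrt{\Delta_t(z)}\big\}.$$
The expected number of queries is therefore at most
$$\alpha n+bn+\sum_z\mathbb EQ(z)+(6\ell+1)\delta.\tag{10}$$

**Summing over time scales.** Let $r_i=2^i\lceil50\log_2n\rceil$, and let $J$ be the largest index with $r_J\le\omega^{-1/3}$. Then $J\le\log_2n$, because $p\ge n^{-3}$. Let $T_i$ attain the minimum that defines $m_{r_i}(z)$, so that $|T_i|\le12r_i$.

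Assign each time to the first set $T_i$ that contains it, if there is one. The times assigned to $T_i$ with $i\ge1$ lie outside $T_{i-1}$, so they carry exposure at most $m_{r_{i-1}}(z)$. The unassigned times carry at most $m_{r_J}(z)$. By the Cauchy–Schwarz inequality,
$$Q(z)\le4u\sqrt{12r_0\cdot6\ell}+\sum_{i=1}^J4u\sqrt{12r_i\,m_{r_{i-1}}(z)}+m_{r_J}(z).$$
Theorem 2 and Jensen's inequality give
$$\frac1n\sum_z\mathbb EQ(z)\le C\big(u\ell+u\log^{5/2}n+\omega^{1/3}\log^3n\big)\le C\omega^{1/3}\ell^3.$$
Since $\omega^{1/3}n\ge1$, the bound (10) is $O(p^{1/3}n\ell^3)$. ∎

### A.7. Proof of Corollary 1: Seeding with deadlines

If $\epsilon<1/n$, the stated bound permits querying every node, so assume that $\epsilon\ge1/n$. Distances in $L$ are symmetric. Hence $\Gamma_t(S)/n$ is the probability that a cascade from a uniformly random node reaches $S$ by time $t$.

Take $m=\lceil Ck\epsilon^{-2}\log n\rceil$ independent such cascades. Let $\hat\Gamma_t(S)$ be $n$ times the fraction of them that reach $S$ by time $t$. Hoeffding's inequality and a union bound over $S$ and $t$ give the stated accuracy with probability at least $1-1/(2n)$. Generate each cascade by Theorem 3 with $\delta=1/(2nm)$. The seeding claims follow from uniform accuracy and the $1-1/e$ guarantee of greedy maximum coverage. ∎

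### A.8. Proof of Theorem 4: Approximation guarantees with bounded node queries

We show that SEED$(\epsilon,k)$ has additive loss at most $10\epsilon n$ for $\epsilon\le1/10$. Rescaling $\epsilon$ then proves the theorem. As in Appendix A.7, we may assume that $\epsilon\ge1/n$.

**Properties of $F$.** Let $K_v$ be the component of $v$ in $L$. Then
$$g_v(x)=\mathbb E\big[W(K_v)e^{-x(K_v)}\big].$$
This lies in $[0,1/\rho]$ and is nonincreasing in every coordinate of $x$. The function $F$ is concave, with $F(0)=0$ and $F\le n$. Thus $F((1+\epsilon)x)\le F(x)+\epsilon n$.

Define $O=\max_{|S|=k}\mathbb E\sum_{K\cap S\ne\varnothing}W(K)\le n$. A component that meets $S$ satisfies $1\le(1-e^{-y(K)})+|K\cap S|e^{-y(K)}$. Hence, for every $y\in\mathbb R_+^V$,
$$O\le F(y)+k\max_vg_v(y).\tag{11}$$

**Estimates and query count.** Suppose first that the simulations are exact. In a trial at $y$, the set $A$ is a union of components of $L$. Given $A$, the edges outside $A$ retain their law. So $v$ adopts in the second stage with the probability that $K_v$ misses the first seed set and meets the second. This equals $\rho g_v(y)$.

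Since $\rho n/k=\epsilon^2$, a Chernoff bound shows that $N$ trials give
$$|\hat g_v-g_v(y)|\le\epsilon g_v(y)+\epsilon n/k,\tag{12}$$
except with probability $2e^{-N\epsilon^4/3}$.

There are $O(\epsilon^{-1}\log(1/\epsilon))$ phases. A coordinate that stays in $U$ is multiplied by $1+\epsilon$ in every round, and it always lies between $\epsilon k/n$ and $k$. So each phase has $O(\epsilon^{-1}\log n)$ rounds. In total there are at most $M=O(\epsilon^{-7}\log^2n)$ simulations.

Run each simulation by Theorem 3 with $\delta=\epsilon/M$, treating deleted nodes as isolated. This gives the stated query bound. For a large enough constant in step 2(a), all estimates satisfy (12) with probability at least $1-2\epsilon$. We assume this event for now.

**Progress.** Throughout the phase with threshold $\lambda$, every node satisfies
$$g_v((1+\epsilon)x)\le\frac{(1+\epsilon)\lambda+\epsilon n/k}{1-\epsilon}.$$
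In the first phase this follows from $g_v\le1/\rho$. In a later phase it follows from (12), because $v$ was removed in the preceding phase and $x$ has only grown since then. Applying (11) at $y=(1+\epsilon)x$, and using $O\le n$, gives
$$k\lambda\ge O-F(x)-4\epsilon n.\tag{13}$$

A coordinate that is increased has $\hat g_v\ge\lambda$. By (12) and (13), it satisfies
$$k\,g_v((1+\epsilon)x)\ge O-F(x)-6\epsilon n.$$
Along the step, its partial derivative is at least $g_v((1+\epsilon)x)$. A step of total mass $a$ therefore multiplies $(O-6\epsilon n-F(x))_+$ by at most $1-a/k\le e^{-a/k}$.

If the budget is exhausted, the steps have total mass $(1-\epsilon)k$. Since $e^{-(1-\epsilon)}\le1/e+\epsilon$, we obtain
$$F(x)\ge(1-1/e)O-7\epsilon n.\tag{14}$$
Otherwise the loop ends with $\lambda<\epsilon n/k$. Inequality (13) also holds for this final threshold, and it implies (14).

**Returning to the true influence.** Let $Z=\mathbb E\sum_K(|K|-W(K))$, so that $\mathsf{OPT}\le O+Z$. We have $0\le|K|-W(K)\le\rho|K|^2$ and $x(K)\ge\epsilon k|K|/n$. Therefore
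$$\sum_K(|K|-W(K))e^{-x(K)}\le\rho\sum_K|K|^2e^{-\epsilon k|K|/n}\le\frac{\rho n}{\epsilon k}\sum_K|K|=\epsilon n.$$

The draws in step 3 meet any given component $K$ with probability at least $1-e^{-x(K)}$. Given $x$, the returned set thus has expected influence at least
$$\mathbb E\sum_K|K|\big(1-e^{-x(K)}\big)\ge F(x)+Z-\epsilon n\ge(1-1/e)\mathsf{OPT}-8\epsilon n.$$
The event that some estimate violates (12) costs at most another $2\epsilon n$. ∎
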